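# Regret Matching with Long Finite Memory Can Eliminate All Correlated Equilibrium Actions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regret matching by players who recall the last $m$ periods. Saran and Serrano asked whether, in a fixed game, the long-run distribution of play approaches the set of correlated equilibria as $m\to\infty$. The answer is no, and the distance can tend to its largest possible value. We construct an open set of $7\times6$ games, each with a unique correlated equilibrium, in which the long-run frequency of every equilibrium action vanishes exponentially in $m$. For large $m$, a strictly dominated action is played at least one sixth of the time. Both conclusions hold from every initial history and for every level of inertia. We also show that, under the proportional rule, convergence can fail only if the frequency of switches does not vanish.

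**Keywords** Regret matching · Bounded recall · Correlated equilibria · Dominated actions

## 1 Introduction

We study the long-run outcome of regret matching when memory is long but finite. In each period, a player asks how much she would have gained over the last $m$ periods by replacing her current action with another one. She moves to the other action with a probability determined by that gain. With unbounded memory this is the procedure of Hart and Mas-Colell [2], whose empirical distribution of play converges to the set of correlated equilibria.

Saran and Serrano [6] introduced the finite-memory process and studied its recurrent classes. They used their results to show that, for each $m$, there is a game whose long-run distribution of play is almost entirely outside the support of its unique correlated equilibrium. Their game depends on $m$, because a payoff difference is sent to zero after $m$ has been fixed. They left open what happens when the game is fixed first and $m$ tends to infinity.

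We settle this question. On a nonempty open set of two-player games, the total variation distance between long-run play and the unique correlated equilibrium tends to one as $m\to\infty$. Each action used in the equilibrium is played with a frequency that is exponentially small in $m$, while a strictly dominated action survives. The set of games does not depend on the memory, the initial history or the inertia constant. The construction applies to the proportional rule of [2], and to every other continuous sign-preserving rule.

### 1.1 Related Literature

The closest result is Example 5.1 of [6], described above. Other negative results on bounded recall concern one learner who faces a specially chosen opponent. Zapechelnyuk [12] shows that, under better-reply rules, unconditional regret over the last $m$ periods need not vanish. Perchet [5], discussing this work, points out that it does not decide the behavior of the average over all periods. Schneider and Vodrahalli [7] prove that mean-based algorithms run on a sliding window suffer constant average regret against suitable reward sequences. As in [7, 12], our argument uses the fact that forgetting can raise a regret. Here, however, regrets are conditional and both players follow the same rule, so the harmful sequence must be produced by the process itself. On the positive side, Lehrer and Solan [4] obtain bounded-recall guarantees by restarting, and [7] by averaging over restarts.

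Viossat [9, 10] shows that many deterministic evolutionary dynamics can eliminate all actions used in correlated equilibrium, from an open set of initial conditions. In [11] he obtains elimination of the Nash equilibrium actions from almost all initial conditions. We borrow his idea of placing the equilibrium outside a best-reply cycle of the kind introduced by Shapley [8]. Adding a slightly inferior twin of an action to a cycling game is the device of Hofbauer and Sandholm [3]. Our comparison of the cost of leaving the cycle with the cost of returning to it is in the spirit of Ellison [1].

### 1.2 Plan of the Paper

Section 2 defines the process and Sect. 3 the games. Section 4 states the main result and explains the mechanism. Section 5 compares finite with unbounded memory. All proofs are in Sect. 6.

## 2 Regret Matching with Finite Memory

Take a finite game with payoff functions $\pi_i$, and let $a^s$ be the profile played in period $s$. At the end of period $t$, player $i$'s *regret from $a$ to $b$* is

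$$R_i^t(a,b)=\frac1m\sum_{s=t-m+1}^{t}\mathbf 1\{a_i^s=a\}\,\big[\pi_i(b,a_{-i}^s)-\pi_i(a,a_{-i}^s)\big].$$

Fix a continuous function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(r)>0$ if and only if $r>0$. In period $t+1$, player $i$ moves to $b\ne a_i^t$ with probability $\varphi(R_i^t(a_i^t,b))/c$, and otherwise repeats $a_i^t$. The players randomize independently. The inertia constant $c>0$ is *admissible* if the probability of repeating is positive for every $m$ and every history. The *proportional rule* of [2] is $\varphi(r)=r^+=\max\{r,0\}$.

The last $m$ profiles form the *state*, or *window*, of a finite Markov chain. A state is *monomorphic* if all its profiles coincide. If the chain has a single recurrent class, the empirical distribution of play converges almost surely to a limit that does not depend on the initial state. We denote this limit by $\mu_m$.

Given a nonnegative measure $\mu$ on profiles, the *gain* of player $i$'s deviation $a\to b$ is

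$$\sum_{a_{-i}}\mu(a,a_{-i})\,[\pi_i(b,a_{-i})-\pi_i(a,a_{-i})].$$

A *correlated equilibrium* is a probability distribution under which no deviation has a positive gain.

## 3 An Open Set of Games

Row's actions are $X=\{x_1,\dots,x_4\}$, an action $z$, and $U=\{u_1,u_2\}$. Column's actions are $Y=\{y_1,\dots,y_4\}$ and $V=\{v_1,v_2\}$. Throughout, $\varepsilon=10^{-3}$ and $M\ge100$. Figure 1 lists *losses*, so smaller entries are better.

| Row's loss | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $v_1$ | $v_2$ |
|---|---|---|---|---|---|---|
| $x_1$ | $0$ | $\varepsilon^4$ | $2$ | $2$ | $M$ | $0$ |
| $z$ | $0$ | $\varepsilon^4$ | $2$ | $2$ | $M$ | $0$ |
| $x_2$ | $\varepsilon$ | $0$ | $1$ | $2$ | $M$ | $1$ |
| $x_3$ | $3$ | $2\varepsilon^4$ | $0$ | $1$ | $M$ | $1$ |
| $x_4$ | $1$ | $2$ | $2$ | $0$ | $M$ | $1$ |
| $u_1$ | $\varepsilon+\varepsilon^6$ | $2\varepsilon^4$ | $1/2$ | $2$ | $1$ | $2$ |
| $u_2$ | $2$ | $2\varepsilon^4$ | $2$ | $1/2$ | $2$ | $1$ |

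| Column's loss | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $v_1$ | $v_2$ |
|---|---|---|---|---|---|---|
| $x_1$ | $\varepsilon^5$ | $0$ | $2\varepsilon^5$ | $2\varepsilon^5$ | $3$ | $4$ |
| $z$ | $0$ | $1$ | $1$ | $1$ | $3$ | $4$ |
| $x_2$ | $1+\varepsilon^5$ | $1$ | $0$ | $2$ | $3$ | $4$ |
| $x_3$ | $2\varepsilon^7$ | $2\varepsilon^7$ | $\varepsilon^7$ | $0$ | $3$ | $4$ |
| $x_4$ | $0$ | $2\varepsilon^7$ | $\varepsilon^5$ | $\varepsilon^7$ | $3$ | $4$ |
| $u_1$ | $M$ | $M$ | $M$ | $M$ | $1$ | $0$ |
| $u_2$ | $M$ | $M$ | $M$ | $M$ | $0$ | $1$ |

**Fig. 1** The reference losses

**Definition 3.1** For $0<\delta<\varepsilon^8$ and $\sigma>0$, let $\mathcal G(M,\delta,\sigma)$ be the set of games with payoffs $-\ell$ for Row and $-\sigma\ell'$ for Column, where

- each entry of $\ell$ and $\ell'$ differs by less than $\delta$ from its counterpart in Fig. 1, and
- $\ell(z,y)>\ell(x_1,y)$ for every $y\in Y\cup V$, so that $x_1$ strictly dominates $z$.

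This is a nonempty open set of $7\times6$ games. All strict preferences of a player among her own actions in Fig. 1 hold throughout the set. Best replies to pure actions are unique. They form the cycle

$$y_1\to x_1\to y_2\to x_2\to y_3\to x_3\to y_4\to x_4\to y_1,$$

and the chain $v_1\to u_1\to v_2\to x_1$ leads into it. The block $U\times V$ is a perturbation of matching pennies.

## 4 Results

**Proposition 4.1** *For every $\varphi$ there are $M,\delta,\sigma$ and $\kappa>0$ such that the following holds for every game in $\mathcal G(M,\delta,\sigma)$ and every admissible $c$.*

(a) *The game has a unique correlated equilibrium, and its support is $U\times V$.*

(b) *For every $m$ the process has a single recurrent class. For all sufficiently large $m$,*

$$\mu_m(\text{Row plays in }U\text{ or Column plays in }V)\le e^{-\kappa m/c}.$$

(c) *For all sufficiently large $m$, $\mu_m(\text{Row plays }z)\ge1/6$.*

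The total variation distance from $\mu_m$ to the correlated equilibrium is therefore at least $1-e^{-\kappa m/c}$. The result extends to open sets of games with more players. Give each additional player a strictly dominant action, and let the first two players face a game in $\mathcal G(M,\delta,\sigma)$ when these actions are used. The dominant actions are played in every correlated equilibrium, and almost surely they are reached and never left.

The elimination is not visible in the recurrent class. The profiles of a recurrent class are closed under better replies [6, Proposition 4.1]. Better replies lead from $(x_2,y_3)$ through $(u_1,y_3)$ to all of $U\times V$. Thus every equilibrium profile is played infinitely often, and part (b) requires an estimate of frequencies.

### 4.1 The Mechanism

Informally, play goes around the best-reply cycle. While Row plays $x_1$, her regret toward $x_2$ first receives negative terms, against $y_1$, and then positive terms, against $y_2$. She leaves when the two balance. The rest of the cycle is short, so on her return the negative terms have been forgotten and most of the positive ones remain.

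She is now pushed from $x_1$ to $x_2$, although Column plays $y_1$. From $x_2$ she is pushed back to $x_1$ or to its twin $z$. Her regret at $z$ is tiny, so she spends almost a whole window there. This keeps Column at $y_1$ until the memory of the cycle has been erased, and the cycle starts again. A correlated equilibrium cannot use $z$, and without $z$ the incentive constraints along the cycle are inconsistent.

The pattern survives arbitrary delays by Column. Only an exponentially unlikely fluctuation in Row's switching can break it. Conversely, delays by Column can restore the pattern from any state. When $\sigma$ is small, such delays are far more likely than Row's fluctuations.

## 5 Comparison with Unbounded Memory

Take the proportional rule, a large $c$, and a game from Proposition 4.1. With unbounded memory, the empirical distribution converges almost surely to the correlated equilibrium on $U\times V$ [2]. By contrast, every limit point of $\mu_m$ gives $U\times V$ probability zero.

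The next result shows that a phase of rapid switching, like the one in Sect. 4.1, is needed in any counterexample.

**Proposition 5.1** *Consider the proportional rule in any finite game whose payoff differences are at most $\Delta$. Fix $m$, an admissible $c$ and a recurrent class. Let $f$ be the long-run frequency of periods in which player $i$ switches from $a$ to $b$. Under the limiting distribution of play, the gain of $a\to b$ is at most $2\sqrt{\Delta cf}$.*

So if switching frequencies vanish as $m\to\infty$, long-run play does approach the set of correlated equilibria.

Proposition 4.1 concerns the distance between distributions. It does not say that the gains from deviating are large relative to the range of payoffs. We have not tried to minimize the size of the game or to estimate how large $m$ must be.

## 6 Proofs

### 6.1 The Correlated Equilibrium

**Lemma 6.1** *There is $M\ge100$ such that, for all small $\delta$ and all $\sigma$, every game in $\mathcal G(M,\delta,\sigma)$ has a unique correlated equilibrium. Its support is $U\times V$.*

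*Proof* We may take $\sigma=1$. First use the losses of Fig. 1. Let $\nu$ be a nonnegative measure on $X\times Y$, and write $\nu_{jk}=\nu(x_j,y_k)$. If the following eight deviations have nonpositive gains, the inequalities beside them hold.

$$\begin{array}{ll}
y_1\to y_2: & \nu_{11}+\nu_{21}\le2\varepsilon^2\nu_{41},\\
x_1\to x_2: & \varepsilon^4\nu_{12}+\nu_{13}\le\varepsilon\nu_{11},\\
y_2\to y_3: & \nu_{22}+\varepsilon^7\nu_{32}\le2\varepsilon^5\nu_{12}+\varepsilon^5\nu_{42},\\
x_2\to u_1: & \nu_{23}\le2\varepsilon^6\nu_{21}+4\varepsilon^4\nu_{22},\\
y_3\to y_4: & \varepsilon^7(\nu_{33}+\nu_{43})\le2\nu_{23},\\
x_3\to u_2: & \nu_{34}+2\nu_{31}\le4\nu_{33},\\
y_4\to y_1: & \nu_{14}+\nu_{24}+\nu_{44}\le2\nu_{34},\\
x_4\to x_1: & \nu_{41}+\nu_{42}\le2\nu_{44}.
\end{array}$$

Put $Z=\nu_{41}+\nu_{42}$. In order, the inequalities give

$$\nu_{11},\nu_{21}\le2\varepsilon^2Z,\quad \nu_{12}\le2Z/\varepsilon,\quad \nu_{22}\le5\varepsilon^4Z,\quad \nu_{23}\le24\varepsilon^8Z,$$

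$$\nu_{33}\le48\varepsilon Z,\quad \nu_{34}\le192\varepsilon Z,\quad \nu_{44}\le384\varepsilon Z,\quad Z\le768\varepsilon Z.$$

Hence $Z=0$ and all right-hand sides vanish. All sixteen entries occur on the left, so $\nu=0$. By compactness and homogeneity there is $\gamma>0$, independent of $M$, such that under any $\nu$ one of the eight gains is at least $\gamma\,\nu(X\times Y)$.

Now let $\mu$ be a correlated equilibrium of a game in $\mathcal G(M,\delta,1)$. It does not use $z$. Put

$$A=\mu(X\times Y),\qquad B_k=\mu(X\times\{v_k\}),\qquad C=\mu(U\times Y).$$

Summing the constraints $x\to u_1$ over $X$, and the constraints $y\to v_1$ over $Y$, gives

$$(M-2)B_1\le3(A+B_2),\qquad (M-2)C\le4A. \tag{1}$$

Next, add the constraints $u_1\to u_2$, $u_2\to u_1$, $v_1\to v_2$ and $v_2\to v_1$ with the respective weights

$$\ell'(u_1,v_1)-\ell'(u_1,v_2),\quad \ell'(u_2,v_2)-\ell'(u_2,v_1),\quad \ell(u_2,v_1)-\ell(u_1,v_1),\quad \ell(u_1,v_2)-\ell(u_2,v_2).$$

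Each weight is within $2\delta$ of $1$. In the sum, the coefficient of each profile in $U\times V$ is exactly zero. The coefficients are at least $1/2$ on $X\times\{v_2\}$, at least $-2$ on $X\times\{v_1\}$, and at least $-3$ on $U\times Y$. Thus $B_2\le4B_1+6C$. Together with (1), this yields

$$B_1+B_2+C\le\frac{49A}{M-20}.$$

Outside $X\times Y$, each of the eight deviations gains at least $-2$ per unit of mass. One of their constraints therefore implies

$$0\ge(\gamma-2\delta)A-\frac{98A}{M-20}.$$

Choose $M$ with $98/(M-20)\le\gamma/4$, and let $\delta\le\gamma/4$. Then $A=0$, so $\mu$ is carried by $U\times V$. The weighted sum of the four constraints is now zero, so each of them binds. These equalities fix the ratios of the four probabilities at positive values. A correlated equilibrium exists, and so it is unique and has support $U\times V$. □

### 6.2 One Round of the Cycle

Fix $M$ as in Lemma 6.1. The *length* of a set of periods is its cardinality divided by $m$, and *times* are measured in the same unit. A *run* is a stretch of consecutive periods with the same profile. Let $h^*$ be the state that consists of $\lceil2\varepsilon^3m\rceil$ copies of $(x_1,y_1)$ followed by copies of $(x_1,y_2)$.

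Write $x^t$ for Row's action and $R^t$ for her regrets. A *path* is a finite continuation of an initial state in which every switch is to an action with positive regret. It is *regular* if

$$\Big|\,c\,\#\{t\in I:x^t=x,\ x^{t+1}=x'\}-\sum_{t\in I}\mathbf 1\{x^t=x\}\,\varphi(R^t(x,x'))\Big|\le\delta m \tag{2}$$

for all distinct actions $x,x'$ of Row and every interval $I$ of at most $m$ transitions of the path. Regularity puts no condition on how quickly Column reacts.

**Lemma 6.2** *For all sufficiently small $\delta$, the following holds for all $\sigma$ and $c$, every game in $\mathcal G(M,\delta,\sigma)$ and every $m\ge\max\{1,c\}/\delta$. A regular path that starts at $h^*$, and does not continue past its first return to $h^*$, is an initial segment of a sequence with these four parts.*

1. *A possibly empty run of $(x_1,y_2)$.*
2. *Runs of $(x_2,y_2)$, $(x_2,y_3)$, $(x_3,y_3)$, $(x_3,y_4)$, $(x_4,y_4)$ and $(x_4,y_1)$, of some total length $g$.*
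3. *A mixing phase, of length between $(1-g)^+$ and $(1-g)^++2\varepsilon^6$. In it Column plays $y_1$. Row plays $z$, except in periods of total length at most $2\varepsilon^6$, in which she plays in $X$.*
4. *A possibly empty run of $(z,y_1)$, a run of $(x_1,y_1)$, and a run of $(x_1,y_2)$ that ends in $h^*$.*

*If Column's regrets from her current action never exceed $\sigma\delta$ during part 2, that part has length less than $1/100$.*

*Proof* Suppose not, and take a sequence of counterexamples with $\delta\to0$. We show that the conclusion holds far enough along the sequence. The symbol $o(1)$ refers to this sequence and is uniform over the periods considered. Each step describes the path for as long as it continues.

Divide Column's regrets by $\sigma$. All regrets can then be computed from Fig. 1 up to $o(1)$. We also use the following exact fact.

**(F1)** If $b$ is worse than $a$ against every opposing action that $a$ has met in the window, there is no switch from $a$ to $b$.

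On an interval of length at most $2$, define the *flow* from $x$ to $x'$ as $c/m$ times the number of Row's switches from $x$ to $x'$. By (2), the assumptions on $\varphi$, and $c/m\to0$, we have three further facts.

**(F2)** The flow from $x$ to $x'$ is $o(1)$ if the time spent at $x$ is $o(1)$, or if $R(x,x')\le o(1)$ throughout.

**(F3)** If that flow is $o(1)$, then for each fixed $r>0$ the time spent at $x$ with $R(x,x')\ge r$ is $o(1)$. In particular, let $\theta$ be the time spent at $x$ so far in the interval. If also $R(x,x')\ge a\theta-b-o(1)$ throughout, with $a>0$ fixed and $b\ge0$, then $\theta\le b/a+o(1)$.

**(F4)** The flows into and out of any set of actions differ by $o(1)$.

*Step 1: Leaving $x_1$.* By (F1), Column keeps $y_2$ while Row keeps $x_1$, and Row can move only to $x_2$. Let time $0$ be her last period at $x_1$. The run of $(x_1,y_2)$ that ends then, including its part inside $h^*$, has length $s_0\ge1-3\varepsilon^3$. So all earlier plays of $y_1$ are forgotten by time $3\varepsilon^3$.

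*Step 2: The six runs.* We show inductively that the runs in the following table occur in order. Let $s_k$ be the length of run $k$.

| $k$ | Profile | Mover | Next action | $\rho$ | Other better replies, with their $\rho$ |
|---|---|---|---|---|---|
| 1 | $(x_2,y_2)$ | Column | $y_3$ | $2\varepsilon^5$ | none |
| 2 | $(x_2,y_3)$ | Row | $x_3$ | $2\varepsilon^4$ | $u_1$: $4\varepsilon^4$ |
| 3 | $(x_3,y_3)$ | Column | $y_4$ | $2\varepsilon^{-7}$ | none |
| 4 | $(x_3,y_4)$ | Row | $x_4$ | $2$ | $u_2$: $4$ |
| 5 | $(x_4,y_4)$ | Column | $y_1$ | $2$ | none |
| 6 | $(x_4,y_1)$ | Row | $x_1$ or $z$ | $2$ | $x_2,u_1$: at least $2/(1-\varepsilon)$ |

In each run, the player who is not the mover has just adopted a best reply that was absent from the window. For $y_1$ in run 6, the absence follows from the bound $s_3\ge\varepsilon^2$ below. By (F1), this player does not switch before the mover does, or at the same time.

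The mover's action appears in the window only in runs $k-1$ and $k$. When run $k$ has lasted $s\le1$, her regret toward a better reply is, up to $o(1)$, a positive constant times

$$s-\rho\min\{s_{k-1},1-s\}.$$

Here $\rho$ is that reply's disadvantage in run $k-1$ divided by its advantage in run $k$. The expression increases in $s$ with slope at least one. It vanishes at $s=f_\rho(s_{k-1})$, where

$$f_\rho(p)=\min\{\rho p,\ \rho/(1+\rho)\}.$$

Column has only one better reply. So for odd $k$ she moves as in the table, and $s_k\ge f_\rho(s_{k-1})-o(1)$.

For even $k$, (F3) prevents the run from lasting beyond $f_\rho(s_{k-1})+o(1)$, with $\rho$ taken from the fifth column. Inductively $s_{k-1}$ is bounded away from zero, so the thresholds of the other better replies are larger by a fixed margin. Hence Row also moves as in the table, and $s_k=f_\rho(s_{k-1})+o(1)$.

These relations give

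$$s_1\ge\varepsilon^5,\qquad \varepsilon^4\min\{s_1,1\}\le s_2\le s_1,\qquad s_3\ge\min\{\varepsilon^{-3}s_1,\tfrac12\},$$

and $s_k\ge\min\{s_{k-1},\frac12\}$ for $k=4,5,6$. In particular $s_3,\dots,s_6\ge\varepsilon^2$. Also $s_6\le\frac23+o(1)$. With $g=s_1+\dots+s_6$, we obtain

$$s_1\ge\varepsilon^3/2\ \Rightarrow\ g\ge s_1+2,\qquad\quad s_1<\varepsilon^3/2\ \Rightarrow\ s_1\le\varepsilon^3s_6, \tag{3}$$

$$g\ge1/2\ \Rightarrow\ s_6\ge1/12. \tag{4}$$

For (4), note that if $s_6<1/2$, then $s_6$ is the largest of the six lengths.

If Column's rescaled regrets never exceed $\delta$, then $s_k\le f_\rho(s_{k-1})+o(1)$ for odd $k$ as well. In that case $g\le2\varepsilon^5+4\varepsilon^9+120\varepsilon^2+o(1)<1/100$, which proves the last assertion.

*Step 3: Row's play while Column keeps $y_1$.* Let $\tau$ be the first time later than $\max\{g,1\}$ at which Row plays $x_1$ or $z$. From then on, these two actions have met only $y_1$ in the window. By (F1), Row can then move only from $z$ to $x_1$, where she stays. We call this stay at $x_1$ the *final run*. The mixing phase consists of the periods strictly between $g$ and $\tau$. It is empty if $g\ge1$.

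Suppose $g<1$. By (3), $s_1<\varepsilon^3/2$. Nothing from the six runs is forgotten before time $1$, so Row's switching conditions read

$$s_2=2\varepsilon^4s_1+o(1),\qquad s_4=2s_3+o(1),\qquad s_6=2s_5+o(1).$$

Consider times $t\le1+s_1/4$ in the mixing phase up to which Row has not played in $U$. Let $\theta_k$ be the time she has spent at $x_k$ during $(g,t]$. Put $w=(t-1)^+\le s_1/4$. The only forgotten part of the six runs is a length $w$ of run 1. Up to $o(1)$, Fig. 1 gives

$$\begin{aligned}
R(x_1,x_2)&=\varepsilon^4(1-t)^+-\varepsilon\theta_1,\\
R(x_2,x_1)=R(x_2,z)&=\varepsilon\theta_2-3\varepsilon^4s_1+\varepsilon^4w,\\
R(x_2,x_3)&=-(3-\varepsilon)\theta_2+2\varepsilon^4w,\\
R(x_3,x_4)&=2\theta_3,\\
R(x_4,x_1)&=\theta_4.
\end{aligned}\tag{5}$$

Again up to $o(1)$, for $u\in U$,

$$R(x_2,u_1)\le-\varepsilon^4s_1/2,\qquad R(x_3,u)\le3\theta_3-s_3,\qquad R(x_4,u)\le\theta_4-2\varepsilon s_5. \tag{6}$$

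By (F1), Row can move from $x_1$ only to $x_2$ and from $z$ only to $x_1$. She cannot move from $x_2$ to $x_4$ or $u_2$. Moreover $R(z,x_1)\le2\delta$. We draw four conclusions.

(i) *$\theta_3$ and $\theta_4$ are $o(1)$.* The set $\{x_3,x_4\}$ can be entered only by a switch from $x_2$ to $x_3$. Up to time $1$ this flow is $o(1)$, by (5) and (F2). By (F4), so is the flow from $x_4$ to $x_1$. After time $1$, a switch to $x_1$ ends the phase. Hence (F3) and (5) give $\theta_4=o(1)$. The flow out of $x_4$ is then $o(1)$, and therefore so is the flow from $x_3$ to $x_4$. Applying (F3) again gives $\theta_3=o(1)$.

(ii) *Row does not move to $U$.* By (i), the regrets in (6) are negative.

(iii) *$\theta_2\le3\varepsilon^3s_1+o(1)$.* The flow out of $z$ is $o(1)$ by (F2). So the flow from $x_2$ to $z$ is $o(1)$, and (F3) and (5) give the bound.

(iv) *$\theta_1=o(1)$.* Only times up to $1$ matter. At these times, (iii) and (5) show that every regret from $x_2$ is at most $o(1)$. By (F2) and (F4), the flow from $x_1$ to $x_2$ is $o(1)$. Suppose that, along a subsequence, $\theta_1$ reaches a fixed $a>0$ by time $1$. The periods at $x_1$ with $\theta_1\le\varepsilon^3a/4$ then occur before time $1-a/2$. In these periods, (5) gives $R(x_1,x_2)\ge\varepsilon^4a/4-o(1)$. This contradicts (F3).

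The time spent away from $z$ is therefore at most $3\varepsilon^3s_1+o(1)$. This is below both $2\varepsilon^6$ and $s_1/4$ by a fixed margin. Since $z$ is not played between time $1$ and $\tau$, the restriction $t\le1+s_1/4$ never binds. This proves the description of Row's play in part 3.

*Step 4: Column keeps $y_1$ long enough.* Consider a time $t>g$ up to which Column has kept $y_1$. Let $w_k$ and $w_z$ be the lengths of $(x_k,y_1)$ and $(z,y_1)$ in the window, and let $W$ be their sum. Then $W\ge s_6\ge\varepsilon^2$. Step 3 and (3) give $w_3=o(1)$ and $w_2\le3\varepsilon^6s_6+o(1)$.

By (F1), Column cannot move to $V$. Her regrets toward $y_3$ and $y_4$ are at most

$$-\varepsilon^5W+2w_2+o(1)\qquad\text{and}\qquad-\varepsilon^7W+o(1),$$

and both are negative. Her regret toward $y_2$ is

$$\varepsilon^5(w_1+w_2)-w_z-2\varepsilon^7w_4+o(1). \tag{7}$$

We claim that (7) is negative until the final run has lasted $3\varepsilon^3$. Until then, Row has spent at most $4\varepsilon^3$ away from $z$ since time $g$, so $w_1+w_2\le4\varepsilon^3$. Note also that if $t-g<5\varepsilon^3$, all of run 6 is in the window. There are three cases.

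- If $t-g\ge5\varepsilon^3$, then $w_z\ge\varepsilon^3$. So (7) is at most $4\varepsilon^8-\varepsilon^3+o(1)$.
- If $t-g<5\varepsilon^3$ and $g\ge1/2$, then $w_4\ge1/12$ by (4). So (7) is at most $4\varepsilon^8-\varepsilon^7/6+o(1)$.
- If $t-g<5\varepsilon^3$ and $g<1/2$, the mixing phase is still under way. Then $w_1+w_2\le2\varepsilon^6$ and $w_4\ge\varepsilon^2$. So (7) is at most $2\varepsilon^{11}-2\varepsilon^9+o(1)$.

All three bounds are negative. Thus Column can leave $y_1$ only for $y_2$, and only after the final run has lasted $3\varepsilon^3$.

*Step 5: The return to $h^*$.* Column's switch occurs after time $\max\{g,1\}+3\varepsilon^3$. By (3), this is later than $1+s_1$, so her earlier plays of $y_2$ have been forgotten. By (F1), she keeps $y_2$ while Row keeps $x_1$, and Row can move only to $x_2$.

While the new run has length at most $1-2\varepsilon^3$, the window contains a length of at least $2\varepsilon^3$ of $(x_1,y_1)$. Hence

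$$R(x_1,x_2)\le\varepsilon^4-2\varepsilon^4+o(1)<0.$$

The run therefore continues until the state is $h^*$. □

### 6.3 Returning to the Cycle

Fix $\delta$ small enough for Lemmas 6.1 and 6.2. Put

$$\psi=\max_{0\le r\le\sigma(M+1)}\varphi(r),\qquad \varphi_0=\min_{1/2\le r\le2}\varphi(r)>0.$$

Note that $\psi\to0$ as $\sigma\to0$.

**Lemma 6.3** *Suppose $10\psi\le\varphi_0$. Fix a game in $\mathcal G(M,\delta,\sigma)$ and an admissible $c$. For every $m$ there is a single recurrent class. For large $m$, the expected number of periods until the next visit to $h^*$, from any state, is at most*

$$D_m=C_0\,m\,e^{180\psi m/c},$$

*where $C_0$ does not depend on $m$.*

*Proof* Admissibility at the monomorphic state $(x_4,y_1)$ implies $c>\varphi_0$. So in every state, Column repeats her action with probability at least $1-5\psi/c\ge e^{-10\psi/c}$.

Suppose that Column's current action $y$ is held fixed for the next $3m$ periods. From period $m$ on, the window contains no other action of hers. Among periods $m+1,\dots,2m$, take the first in which Row's current action has been used at least $m/7$ times within this block. If that action is not the best reply to $y$, her regret toward the best reply is bounded below by a positive constant independent of $m$. So she plays the best reply in the next period with probability bounded away from zero. By (F1) she then keeps it, and after period $3m$ the state is monomorphic. From that state, with probability bounded away from zero, Column moves to her own best reply while Row stays.

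The players randomize independently given the past. This whole sequence of $3m+1$ periods therefore has probability at least $p\,e^{-30\psi m/c}$, where $p>0$ does not depend on $m$ or on the initial state.

Repeating the sequence moves Column along $v_1,v_2,y_2,y_3,y_4,y_1$. Within six repetitions the process visits the monomorphic state $(x_1,y_1)$, after which Column moves to $y_2$. That state is thus accessible from every state, and the recurrent class is unique.

For large $m$, the process then reaches $h^*$ with certainty within $m$ periods, because $R(x_1,x_2)\le-\varepsilon^4+2\delta<0$ as in Step 5. From any state, $h^*$ is therefore visited within $25m$ periods with probability at least $p^6e^{-180\psi m/c}$. The bound follows. □

### 6.4 Long-Run Frequencies

*Proof of Proposition 4.1* Let $\Phi\ge1$ bound $\varphi$ on $[0,M+1]$, and put $\beta=\delta^2/(4\Phi)$. Neither number depends on $\sigma$. Choose $\sigma$ so that

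$$10\psi\le\varphi_0\qquad\text{and}\qquad180\psi\le\beta/2,$$

and set $\kappa=\beta/3$. Part (a) is Lemma 6.1, and Lemma 6.3 gives the single recurrent class.

(b) Fix $x\ne x'$. Let $\xi_t$ indicate a switch from $x$ to $x'$ after period $t$, and let $p_t\le\Phi/c$ be its conditional probability. For $|\lambda|\le1$ we have $e^\lambda-1-\lambda\le\lambda^2$, so

$$\exp\Big(\lambda\sum(\xi_t-p_t)-\lambda^2\sum p_t\Big)$$

is a supermartingale. Take $\lambda=\pm\delta/(2\Phi)$. By Markov's inequality, (2) fails on a given interval with probability at most $2e^{-\beta m/c}$, conditionally on the history at its start. There are $42$ pairs $(x,x')$. So the conditional probability that (2) fails on some interval starting in a given period is at most

$$\eta_m=84m\,e^{-\beta m/c}.$$

Start the process at $h^*$, and let $\zeta$ be the number of periods until it returns. This excursion is irregular with probability at most

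$$\sum_{t\ge0}\mathbb P(\zeta>t)\,\eta_m=\eta_m\,\mathbb E\zeta.$$

By Lemma 6.2, a regular excursion uses no action in $U\cup V$. Apply the strong Markov property and Lemma 6.3 at the first use of such an action. The expected number of periods of the excursion in which one is used is then at most $\eta_m\,\mathbb E\zeta\,(1+D_m)$.

Long-run frequencies equal expected counts per excursion divided by $\mathbb E\zeta$. The frequency in (b) is therefore at most

$$\eta_m(1+D_m)=O\big(m^2e^{-\beta m/(2c)}\big),$$

which is below $e^{-\kappa m/c}$ for large $m$.

(c) By (a), the game has no pure Nash equilibrium. So every monomorphic state is left with probability at least some $p'>0$ independent of $m$. Starting in a given period, the profile stays constant for more than $m+k$ periods with probability at most $(1-p')^k$.

A regular excursion consists of at most ten runs and a mixing phase of length less than $2$. Hence, for every integer $K\ge2$,

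$$\mathbb P\big(\zeta>(10K+2)m\big)\le(10K+3)m\,\big[\eta_m+(1-p')^{(K-1)m}\big].$$

Fix $K$ so large that the right-hand side, multiplied by $D_m$, tends to zero. By Lemma 6.3,

$$\mathbb E\big(\zeta-(10K+2)m\big)^+\to0. \tag{8}$$

With probability tending to one, the first $6m$ periods have three properties:

- they form a regular path;
- they contain no run of length above $1.01$;
- Column's regrets from her current action do not exceed $\sigma\delta$ in those periods that belong to part 2 of the excursion.

The first two properties follow from the estimates above. For the third, these regrets are nonpositive in the runs in which Column is not the mover, and at the end of part 1. They change by at most $2\sigma(M+1)/m$ per period. To exceed $\sigma\delta$, she must therefore keep her action for a number of consecutive periods proportional to $m$ while one regret is above $\sigma\delta/2$. This has exponentially small probability.

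On this event, Lemma 6.2 gives $g<1/100$. Parts 2 and 3 together have length at most $1.01$, as does each of the other four runs. So $\zeta\le5.05m$, and the excursion contains at least $0.98m$ plays of $z$. With (8), we obtain $\mathbb E\zeta\le(5.05+o(1))m$. Therefore

$$\liminf_{m\to\infty}\mu_m(\text{Row plays }z)\ge\frac{0.98}{5.05}>\frac16.\qquad\square$$

*Proof of Proposition 5.1* Fix $r>0$. Call period $t$ *high* if $a_i^t=a$ and $R_i^t(a,b)>r$. After a high period, player $i$ switches to $b$ with probability at least $r/c$. So high periods have long-run frequency at most $cf/r$.

Add up the per-period gains of $a\to b$ over periods $1,\dots,T$, working backward from $T$. If the current period does not use $a$, it contributes zero, and we step back one period. If it is high, it contributes at most $\Delta$, and we again step back one period. Otherwise the $m$ periods that end with it contribute at most $rm$ in total, and we step back $m$ periods.

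The sum is at most $rT$, plus $\Delta$ times the number of high periods, plus a boundary term bounded independently of $T$. Dividing by $T$ and letting $T\to\infty$ bounds the gain by $r+\Delta cf/r$. Taking the infimum over $r>0$ gives the result. □

## References

1. Ellison G (2000) Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. Rev Econ Stud 67:17–45
2. Hart S, Mas-Colell A (2000) A simple adaptive procedure leading to correlated equilibrium. Econometrica 68:1127–1150
3. Hofbauer J, Sandholm WH (2011) Survival of dominated strategies under evolutionary dynamics. Theor Econ 6:341–377
4. Lehrer E, Solan E (2009) Approachability with bounded memory. Games Econ Behav 66:995–1004
5. Perchet V (2014) Approachability, regret and calibration: implications and equivalences. J Dyn Games 1:181–254. arXiv:1301.2663
6. Saran R, Serrano R (2012) Regret matching with finite memory. Dyn Games Appl 2:160–175
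7. Schneider J, Vodrahalli K (2024) Online learning with bounded recall. In: Proceedings of the 41st International Conference on Machine Learning. arXiv:2205.14519
8. Shapley LS (1964) Some topics in two-person games. In: Dresher M et al (eds) Advances in game theory. Princeton University Press, Princeton, pp 1–28
9. Viossat Y (2007) The replicator dynamics does not lead to correlated equilibria. Games Econ Behav 59:397–407
10. Viossat Y (2008) Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. Math Soc Sci 56:27–43
11. Viossat Y (2014) Game dynamics and Nash equilibria. J Dyn Games 1:537–553
12. Zapechelnyuk A (2008) Better-reply dynamics with bounded recall. Math Oper Res 33:869–879
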